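\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Sharp Value Function Growth Thresholds for Global Output Feedback Control of Affine Nonlinear Systems with Bounded Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observer-based approximate optimal control presumes that a good policy and a good observer can be combined into a good output feedback controller. This paper determines how fast the optimal value function $V^*$ may grow before this presumption fails globally. The systems considered are known and control-affine, with saturated inputs, globally bounded Jacobians, a linear output, and a quadratic state cost. They have a Luenberger observer of rate $\alpha$, and their trajectories separate at a rate of at most $\Lambda$. If $V^*(x)\le K|x|^2\exp(c\sqrt{\ln^+|x|})$ with $c<4\sqrt{\ln(1+\alpha/\Lambda)}$, then the undisturbed system is globally stabilized by running a nearly optimal policy on a model that is occasionally reset to the state estimate. For every $c$ above this threshold, there is a smooth four-state system in the class that is globally stabilized by saturated linear state feedback, but by no output feedback of any kind, even semiglobally. Under bounded disturbances the threshold drops to $|x|^2\ln|x|/\Lambda$, and this constant is also sharp.
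\end{abstract}

\section{Introduction}

Model-based reinforcement learning (MBRL) methods approximate the optimal value function of a nonlinear system and derive a state feedback policy from it. Input constraints are usually handled through a nonquadratic control penalty \cite{AbuKhalaf}. When only an output is measured, the policy is evaluated at a state estimate. Ogri, Mahmud, Bell, and Kamalapurkar \cite{Ogri} develop such an architecture for control-affine systems with Jacobian bounds, saturated inputs, and a linear measurement model. Their observer gains come from a linear matrix inequality (LMI), and their closed-loop guarantee is local. They note that global Jacobian bounds would make the observer global. It is natural to ask whether the closed loop can then be made global as well, either by their controller or by some other one.

The existing separation principles do not answer this question. The local principle is classical \cite{Vidyasagar}. Semiglobal versions \cite{TeelPraly,Atassi,ShimTeel} require observability, whereas an observer LMI provides only detectability. Global versions require an additional property of the state feedback loop, such as exponential stability with globally Lipschitz data \cite{Vidyasagar}, robustness to estimation errors \cite{PralyArcak,AndrieuPraly}, or contraction \cite{Gokhale}. Such properties are hard to establish for an optimal or learned policy, about which little may be known beyond its cost.

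The classical obstructions do not answer it either. The examples in \cite{Mazenc} rely on finite escape times, which bounded Jacobians and bounded inputs exclude. Freeman's example \cite{Freeman} concerns static feedback under sensor errors. The examples in \cite{TeelHespanha} show that particular closed loops can be destabilized by decaying perturbations. For analytic systems with exact measurements, Sontag \cite{Sontag} obtains a separation principle for a class of abstract regulators.

In this paper, the question is answered in terms of the growth of the value function. Let $\alpha$ be the convergence rate of the observer, let $\Lambda$ bound the rate at which two trajectories with the same input separate, and let
\begin{equation}\label{eq:cstar}
c^\star\coloneqq4\sqrt{\ln(1+\alpha/\Lambda)}.
\end{equation}
For known systems with globally bounded Jacobians, saturated inputs, and a quadratic state cost, three contributions are made.
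\begin{enumerate}
\item A global separation principle is proved whose only hypothesis on the policy is a bound on its cost. If the cost is at most $K|x|^2\exp(c\sqrt{\ln^+|x|})$ with $c<c^\star$, then the policy and the observer can be joined into a controller that globally stabilizes the undisturbed system (Theorem~\ref{thm:main}). The policy need not be continuous. If trajectories separate only polynomially, then any polynomial growth of the cost is allowed (Theorem~\ref{thm:poly}).

\item The constant $c^\star$ is shown to be sharp, and the obstruction applies to all controllers. For each $c>c^\star$, a smooth system is constructed that obeys the growth bound, has a global exponential observer, and is globally stabilized by a saturated linear state feedback. Every output feedback controller leaves it with unbounded solutions that start in one fixed compact set (Theorem~\ref{thm:sharp}). Hence, global stabilizability and exponential detectability do not imply semiglobal output feedback stabilizability, even for globally Lipschitz systems.

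\item The corresponding threshold under bounded disturbances is identified. A cost bound $|x|^2(K+\kappa\ln^+|x|)$ with $\kappa<1/\Lambda$ yields a robustly stabilizing controller (Theorem~\ref{thm:robust}). For each $\kappa>1/\Lambda$, there is a system obeying this bound on which arbitrarily small constant disturbances defeat every output feedback controller (Theorem~\ref{thm:sharp}).
\end{enumerate}

Two ingredients of the controller are borrowed. Driving the plant from an internal model that is reset from measurements goes back at least to \cite{LedyaevSontag,Montestruque}. The observation that a long trajectory of moderate cost must pass through a point of small running cost is standard in predictive control \cite{Grimm}. The reset schedules, the thresholds, and the matching examples appear to be new.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:estimator} describes the estimator. The controller is built in Section~\ref{sec:control} and analyzed in Section~\ref{sec:stability}. Section~\ref{sec:sharp} proves sharpness, and Section~\ref{sec:conclusion} discusses the limitations of the results.

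\section{Problem Formulation}\label{sec:problem}

The systems of interest are
\begin{equation}\label{eq:plant}
\dot x=F(x,u)+d_1,\qquad F(x,u)\coloneqq f(x)+g(x)u,\qquad y=Cx+d_2,
\end{equation}
with state $x\in\R^n$ and output $y\in\R^q$. An input is \emph{admissible} if it is measurable and takes values in $[-1,1]^m$. The disturbances $d_1$ and $d_2$ are measurable and satisfy $|d_1(t)|+|d_2(t)|\le\nu$ for an unknown $\nu\ge0$. The system is \emph{undisturbed} if $\nu=0$. Throughout, $|\cdot|$ is the Euclidean norm, $\ln^+s\coloneqq\ln\max\{1,s\}$, and $M$ denotes a constant that depends only on the system and the design parameters and may change from line to line.

\begin{assum}\label{ass:jac}
The known functions $f$ and $g$ are continuously differentiable, their first derivatives are bounded on $\R^n$, and $f(0)=0$.
\end{assum}

\begin{remark}
Assumption~\ref{ass:jac} is the global form of the Jacobian bounds in \cite{Ogri}. It implies that solutions exist for all time and that $|F(x,u)|\le M(|x|+|u|)$ for $u\in[-1,1]^m$.
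\end{remark}

The cost of an admissible input, applied to the undisturbed system from $x_0$, is
\begin{equation}\label{eq:cost}
J(x_0,u)\coloneqq\int_0^\infty\big(|x(t)|^2+U(u(t))\big)\,dt,\qquad U(u)\coloneqq2\sum_{i=1}^m\int_0^{u_i}\tanh^{-1}s\,ds.
\end{equation}
The penalty $U$ is the one used in \cite{AbuKhalaf,Ogri}, and only the bounds $|u|^2\le U(u)\le2|u|^2$ are needed. The optimal value function is $V^*(x_0)\coloneqq\inf_uJ(x_0,u)$. It is not assumed to be continuous, and the infimum need not be attained.

A \emph{controller} is any causal map from output signals to admissible inputs. It may be discontinuous, time-varying, and infinite-dimensional. The controllers designed below contain an estimate $\hat x$, whose initial value is arbitrary. For them, let
\[
e\coloneqq x-\hat x,\qquad \varepsilon\coloneqq|e(0)|,\qquad D\coloneqq|x(0)|+\varepsilon.
\]
Such a controller is \emph{globally stabilizing} if there are a nondecreasing function $\Gamma$ and a bounded function $\omega$, with $\omega(t)\to0$ as $t\to\infty$, such that all undisturbed solutions satisfy
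\begin{equation}\label{eq:gas}
|x(t)|\le\Gamma(D)\,D\,\omega(t),\qquad J(x(0),u)\le\Gamma(D)\,D^2.
\end{equation}
It is \emph{robustly stabilizing} if there is a class $\mathcal K$ function $\chi$ such that, for every $\nu\ge0$, all solutions satisfy
\begin{equation}\label{eq:iss}
\sup_{t\ge0}|x(t)|\le\chi(D+\nu),\qquad\limsup_{t\to\infty}|x(t)|\le\chi(\nu).
\end{equation}
The goal is to find the growth rates of $V^*$ that guarantee the existence of such controllers.

\section{State Estimator}\label{sec:estimator}

The estimate is generated by the Luenberger observer
\begin{equation}\label{eq:observer}
\dot{\hat x}=F(\hat x,u)+L(y-C\hat x).
\end{equation}
The two rates in \eqref{eq:cstar} are specified by matrix inequalities.

\begin{assum}\label{ass:lmi}
There are constants $\alpha,\Lambda>0$, symmetric positive definite matrices $P_1,P_2$, and a gain $L$ such that
\begin{equation}\label{eq:lmi}
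A^\T P_1+P_1A\le2\Lambda P_1,\qquad (A-LC)^\T P_2+P_2(A-LC)\le-2\alpha P_2
\end{equation}
for all $A=\frac{\partial F}{\partial x}(x,u)$ with $x\in\R^n$ and $u\in[-1,1]^m$.
\end{assum}

Under Assumption~\ref{ass:jac}, the first inequality always holds for some $\Lambda$.

\begin{lemma}\label{lem:rates}
Let Assumptions~\ref{ass:jac} and~\ref{ass:lmi} hold. Let $x$ and $\hat x$ solve \eqref{eq:plant} and \eqref{eq:observer}, and let $\xi$ solve $\dot\xi=F(\xi,u)$ on $[s,\infty)$ with the same admissible input. Then
\begin{align}
|e(t)|&\le M\big(\varepsilon e^{-\alpha t}+\nu\big), && t\ge0,\label{eq:eobs}\\
|x(t)-\xi(t)|&\le Me^{\Lambda(t-s)}\big(|x(s)-\xi(s)|+\nu\big), && t\ge s.\label{eq:ediv}
\end{align}
\end{lemma}

\begin{proof}
For any two points, $F(x,u)-F(\xi,u)=\bar A(x-\xi)$, where $\bar A$ is the average of the Jacobian over the segment joining them. The inequalities \eqref{eq:lmi} are affine in $A$, so they hold for $\bar A$. Let $|v|_P\coloneqq(v^\T Pv)^{1/2}$. Then, almost everywhere,
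\[
\tfrac{d}{dt}|e|_{P_2}\le-\alpha|e|_{P_2}+M\nu,\qquad \tfrac{d}{dt}|x-\xi|_{P_1}\le\Lambda|x-\xi|_{P_1}+M\nu.
\]
Integration gives both bounds.
\end{proof}

\begin{remark}
Section~\ref{sec:stability} uses Assumption~\ref{ass:lmi} only through \eqref{eq:eobs} and \eqref{eq:ediv}. Any estimator that satisfies \eqref{eq:eobs} for all admissible inputs, including one with nonlinear injection terms, can replace \eqref{eq:observer}.
\end{remark}

\section{Control Design}\label{sec:control}

\subsection{Value Function Growth}

A \emph{policy} $\pi$ assigns an admissible input $\pi_\xi(\cdot)$ to each initial state $\xi$. Its cost is $V^\pi(\xi)\coloneqq J(\xi,\pi_\xi)$. The policy is \emph{stationary} if, along each trajectory $\phi$ that it generates,
\begin{equation}\label{eq:stationary}
V^\pi(\xi)=\int_0^t\big(|\phi(s)|^2+U(\pi_\xi(s))\big)\,ds+V^\pi(\phi(t)),\qquad t\ge0.
\end{equation}
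Optimal policies are stationary. So is the policy generated by any locally Lipschitz state feedback, such as the feedback $-\tanh(\frac12g^\T\nabla\hat V)$ derived from a smooth critic $\hat V$.

Two growth conditions on a cost function $V$ are considered, each with positive constants and for all $x\in\R^n$:
\begin{align}
V(x)&\le K|x|^2\exp\Big(c\sqrt{\ln^+|x|}\Big),\label{eq:G1}\\
V(x)&\le|x|^2\big(K+\kappa\ln^+|x|\big).\label{eq:G2}
\end{align}
Since $V^*$ is positive away from the origin, for every $\epsilon>0$ there is a policy with $V^\pi\le(1+\epsilon)V^*$. Consequently, if $V^*$ satisfies \eqref{eq:G1} with $c<c^\star$, or \eqref{eq:G2} with $\kappa<1/\Lambda$, then the cost of some policy satisfies a bound of the same kind.

\subsection{Update Laws for the Model State}

The policy is run on a model, and the model state is updated from $\hat x$ only at reset times $0=t_0<t_1<\cdots$. At time $t_k$, the controller simulates
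\begin{equation}\label{eq:model}
\dot\xi_k=F\big(\xi_k,\pi_{\hat x(t_k)}(t-t_k)\big),\qquad\xi_k(t_k)=\hat x(t_k).
\end{equation}
It then selects a compact interval $I_k\subset(t_k,\infty)$, called the window, and sets
\begin{equation}\label{eq:controller}
t_{k+1}\coloneqq\min\Big(\operatorname*{arg\,min}_{t\in I_k}|\xi_k(t)|\Big),\qquad u(t)\coloneqq\pi_{\hat x(t_k)}(t-t_k),\quad t\in[t_k,t_{k+1}).
\end{equation}
Both quantities are known at time $t_k$, so the controller is causal.

Let $\varrho_k\coloneqq|\hat x(t_k)|$, and let $|I_k|$ be the length of the window. The minimum of $|\xi_k|^2$ over $I_k$ is at most its mean, and $\frac{d}{dt}|\xi_k|^2$ is at most $M$ times the running cost. Therefore,
\begin{equation}\label{eq:basic}
|\xi_k(t_{k+1})|^2\le\frac{V^\pi(\hat x(t_k))}{|I_k|},\qquad\sup_{t\ge t_k}|\xi_k(t)|^2\le\varrho_k^2+MV^\pi(\hat x(t_k)).
\end{equation}
A long window improves the first bound, but it lets the plant drift away from the model. The following two schedules balance these effects.

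If \eqref{eq:G1} holds with $c<c^\star$, select $e^{c^2/16}<b_1<b_2<1+\alpha/\Lambda$ and let
\begin{equation}\label{eq:W1}
I_0\coloneqq[2,3],\qquad I_k\coloneqq[b_1t_k,b_2t_k],\quad k\ge1.
\end{equation}
If \eqref{eq:G2} holds with $\kappa<1/\Lambda$, select $\sqrt{\kappa\Lambda}<\sigma<1$ and let
\begin{equation}\label{eq:W2}
I_k\coloneqq\big[t_k+1,\ t_k+1+\sigma^{-2}(K+\kappa\ln^+\varrho_k)\big],\quad k\ge0.
\end{equation}

\section{Stability Analysis}\label{sec:stability}

The undisturbed system is treated first.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:jac} and~\ref{ass:lmi} hold, and let $V^\pi$ satisfy \eqref{eq:G1} with $c<c^\star$. Then the controller given by \eqref{eq:observer}, \eqref{eq:model}, \eqref{eq:controller}, and \eqref{eq:W1} is globally stabilizing. If, in addition, $\pi$ is stationary and $V^\pi$ is continuous, then $J(x(0),u)-V^\pi(x(0))\to0$ as $\varepsilon\to0$, uniformly for $x(0)$ in bounded sets.
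\end{theorem}

\begin{proof}
Fix $D_0$ and consider undisturbed solutions with $D\le D_0$. Constants that may also depend on $D_0$ are denoted by $M_0$.

\emph{Step 1: The plant follows the model.} Let $\beta\coloneqq\alpha-\Lambda(b_2-1)>0$. For $k\ge1$ and $t\le b_2t_k$, one has $\Lambda(t-t_k)-\alpha t_k\le-\beta t_k$. Since also $t_1\le3$, Lemma~\ref{lem:rates} gives
\begin{equation}\label{eq:follow}
|x(t)-\xi_k(t)|+|e(t)|\le M\varepsilon e^{-\beta t_k},\qquad t\in[t_k,t_{k+1}],\quad k\ge0.
\end{equation}
Together with \eqref{eq:basic}, this yields
\begin{equation}\label{eq:rec}
\varrho_{k+1}\le\Big(\frac{V^\pi(\hat x(t_k))}{|I_k|}\Big)^{1/2}+M\varepsilon e^{-\beta t_k}.
\end{equation}

\emph{Step 2: The sequence $\varrho_k$ is bounded.} Let $s_k\coloneqq\ln^+\varrho_k$. The schedule gives $t_k\ge b_1^{k-1}$ for $k\ge1$, and $|I_k|\ge b_1^k/M$. Hence there is $k_0\ge1$, depending only on $D_0$, such that the last term in \eqref{eq:rec} is at most $1/2$ for $k\ge k_0$. If $k\ge k_0$ and $\varrho_{k+1}>1$, then the first term is at least $\varrho_{k+1}/2$. Taking logarithms and using \eqref{eq:G1},
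\[
s_{k+1}\le s_k+\frac c2\sqrt{s_k}-\frac k2\ln b_1+M.
\]
By the inequality of arithmetic and geometric means, $\frac c2\sqrt{s_k}\le\frac{2s_k}{k}+\frac{c^2k}{32}$. The constant $\gamma\coloneqq\frac14\big(\ln b_1-\frac{c^2}{16}\big)$ is positive. After $k_0$ is increased so that $\gamma k_0\ge M$, it follows that
\[
s_{k+1}\le\max\Big\{0,\ \frac{k+2}{k}s_k-\gamma k\Big\},\qquad k\ge k_0.
\]
Division by $(k+1)(k+2)$ gives
\[
\frac{s_{k+1}}{(k+1)(k+2)}\le\max\Big\{0,\ \frac{s_k}{k(k+1)}-\frac{\gamma k}{(k+1)(k+2)}\Big\}.
\]
The subtracted terms form a divergent series. Moreover, $s_{k_0}\le M_0$ by $k_0$ applications of \eqref{eq:rec}. Thus $s_k=0$ beyond an index that depends only on $D_0$, and $\varrho_k\le M_0$ for all $k$.

\emph{Step 3: Stability and convergence.} By Step 2, $V^\pi(\hat x(t_k))\le M_0\varrho_k^2$, so \eqref{eq:rec} becomes
\[
\varrho_{k+1}\le M_0|I_k|^{-1/2}\varrho_k+M\varepsilon e^{-\beta t_k}.
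\]
The coefficient of $\varrho_k$ is at most $1/4$ beyond an index that depends only on $D_0$. Also, $e^{-\beta t_k}\le M2^{-k}$ and $\varrho_0\le D$. It follows that $\varrho_k\le M_0D2^{-k}$. By \eqref{eq:basic} and \eqref{eq:follow},
\begin{equation}\label{eq:decay}
|\xi_k(t)|+|x(t)|\le M_0D2^{-k},\qquad t\in[t_k,t_{k+1}].
\end{equation}
Each $t_k$ has an upper bound that does not depend on the solution, so \eqref{eq:decay} proves the first inequality in \eqref{eq:gas}.

Let $\xi$ be equal to $\xi_k$ on $[t_k,t_{k+1})$. Then
\begin{equation}\label{eq:L2}
\int_0^\infty\big(|\xi|^2+U(u)\big)\,dt\le\sum_kV^\pi(\hat x(t_k))\le M_0D^2,\qquad
\int_0^\infty|x-\xi|^2dt\le M\varepsilon^2\sum_kt_{k+1}e^{-2\beta t_k}\le M\varepsilon^2.
\end{equation}
These bounds prove the second inequality in \eqref{eq:gas}.

\emph{Step 4: Recovery of the cost.} By \eqref{eq:L2} and the Cauchy--Schwarz inequality, $J(x(0),u)$ differs from the first integral in \eqref{eq:L2} by at most $M_0\varepsilon$. By \eqref{eq:stationary}, that integral equals
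\[
V^\pi(\hat x(0))+\sum_{k\ge0}\big[V^\pi(\hat x(t_{k+1}))-V^\pi(\xi_k(t_{k+1}))\big].
\]
The two arguments in the $k$th bracket have norm at most $M_02^{-k}$, so the bracket is at most $M_04^{-k}$ in absolute value. They also differ by at most $M\varepsilon$. Since $V^\pi$ is uniformly continuous on bounded sets, the sum tends to zero uniformly as $\varepsilon\to0$. The same is true of $V^\pi(\hat x(0))-V^\pi(x(0))$.
\end{proof}

\begin{remark}
The condition $c<c^\star$ can be read as a specification for the observer, namely $\alpha>\Lambda(e^{c^2/16}-1)$. If \eqref{eq:G1} holds for every $c>0$ (with $K$ depending on $c$), then any exponential observer suffices.
\end{remark}

Saturated integrator chains have value functions that grow faster than \eqref{eq:G1} allows. Their trajectories, however, separate only polynomially, and the same method applies with longer windows.

\begin{theorem}\label{thm:poly}
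Let Assumptions~\ref{ass:jac} and~\ref{ass:lmi} hold. Suppose that, for some $N\ge1$, any two undisturbed solutions with the same admissible input satisfy
\begin{equation}\label{eq:polydiv}
|x(t)-\xi(t)|\le M(1+t-s)^N|x(s)-\xi(s)|,\qquad t\ge s,
\end{equation}
and that $V^\pi(x)\le K|x|^2(1+|x|)^{2N}$. Then the conclusions of Theorem~\ref{thm:main} hold for the windows $I_0=[2,3]$ and $I_k=[t_k^{N+2},2t_k^{N+2}]$, $k\ge1$.
\end{theorem}

\begin{proof}
Since $t_{k+1}$ is bounded by a polynomial in $t_k$, the bounds \eqref{eq:eobs} and \eqref{eq:polydiv} give \eqref{eq:follow} and \eqref{eq:rec} with $\beta=\alpha/2$. Since $|I_k|\ge t_k$, the argument of Step 2 gives
\[
s_{k+1}\le\max\big\{0,\ (N+1)s_k-\tfrac14\ln t_k\big\}
\]
beyond an index that depends only on $D_0$. Here $\ln t_k\ge(N+2)^{k-1}\ln2$. After division by $(N+1)^{k+1}$, the subtracted terms again form a divergent series, so $\varrho_k\le M_0$. Steps 3 and 4 are unchanged.
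\end{proof}

\begin{remark}
Condition \eqref{eq:polydiv} holds for linear systems with no eigenvalue in the open right half-plane. It also holds whenever $\partial F/\partial x$ is bounded and strictly upper triangular, as in strict feedforward systems, because the Peano--Baker series then terminates.
\end{remark}

Under persistent disturbances the estimate does not keep improving. The window length must then be tied to the size of the state instead of the elapsed time.

\begin{theorem}\label{thm:robust}
Let Assumptions~\ref{ass:jac} and~\ref{ass:lmi} hold, and let $V^\pi$ satisfy \eqref{eq:G2} with $\kappa<1/\Lambda$. Then the controller given by \eqref{eq:observer}, \eqref{eq:model}, \eqref{eq:controller}, and \eqref{eq:W2} is robustly stabilizing.
\end{theorem}

\begin{proof}
Let $\vartheta\coloneqq\kappa\Lambda/\sigma^2<1$ and $E_k\coloneqq\varepsilon e^{-\alpha t_k}+\nu$. On $[t_k,t_{k+1}]$, the schedule gives $e^{\Lambda(t-t_k)}\le M(1+\varrho_k^\vartheta)$. Lemma~\ref{lem:rates} and Young's inequality then give
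\begin{equation}\label{eq:rob}
|x(t)-\xi_k(t)|+|e(t)|\le M(1+\varrho_k^\vartheta)E_k\le\frac{1-\sigma}{2}\varrho_k+\psi(E_k),
\end{equation}
where $\psi(E)\coloneqq M(E+E^{1/(1-\vartheta)})$. By \eqref{eq:basic}, $|\xi_k(t_{k+1})|\le\sigma\varrho_k$. Hence,
\[
\varrho_{k+1}\le\frac{1+\sigma}{2}\varrho_k+\psi(E_k).
\]
Now $E_k\le D+\nu$, and $E_k\to\nu$ because $t_k\ge k$. Therefore,
\[
\sup_k\varrho_k\le D+\frac{2\psi(D+\nu)}{1-\sigma},\qquad\limsup_{k\to\infty}\varrho_k\le\frac{2\psi(\nu)}{1-\sigma}.
\]
Finally, \eqref{eq:basic} and \eqref{eq:rob} give $|x(t)|\le M\varrho_k\sqrt{1+\ln^+\varrho_k}+\psi(E_k)$ on $[t_k,t_{k+1}]$. This proves \eqref{eq:iss}.
\end{proof}

\begin{remark}
The stability proofs never compare the policies used at different resets. The policy may therefore be changed at every reset, for instance by a critic that is still learning, provided the cost bound holds with the same constants.
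\end{remark}

\section{Sharpness Results}\label{sec:sharp}

\subsection{Four state dynamical system}

The example has state $x=(r,p,w,z)$ and output $y=(r,p)$. The coordinate $r$ drifts outward and serves as a clock. It turns back only after $p$ has grown to the size of $r$. This growth is started by the hidden coordinate $w$, which accumulates the time that the hidden coordinate $z$ spends in a shrinking neighborhood of zero. A controller that knows $z$ can hold it there. A controller that does not know $z$ must search for the neighborhood, and it receives no information until it succeeds.

Fix $\alpha,\Lambda>0$. Select $0<\lambda<\Lambda$, $\alpha_0>\alpha$, and $\mu\ge\max\{2\alpha_0+2,2\lambda,5\}$ in one of the following two ways.
\begin{itemize}
\item \emph{Case 1.} Given $c>c^\star$, set $a\coloneqq\alpha_0$ and require
\begin{equation}\label{eq:case1}
\Big(1+\frac{\alpha_0}{\lambda}\Big)\Big(1+\frac{2\alpha_0}{\mu}\Big)<e^{c^2/16}.
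\end{equation}
This holds when $\lambda$ is near $\Lambda$, $\alpha_0$ is near $\alpha$, and $\mu$ is large.
\item \emph{Case 2.} Given $\kappa>1/\Lambda$, set $a\coloneqq0$ and $c\coloneqq1$, and require
\begin{equation}\label{eq:case2}
\frac1\lambda+\frac1{\alpha_0}+\frac2\mu<\kappa.
\end{equation}
This holds when $\lambda$ is near $\Lambda$, and $\alpha_0$ and $\mu$ are large.
\end{itemize}

Let $S$ be a smooth nondecreasing function that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let
\[
B(s)\coloneqq1-S(|s|),\qquad H(s)\coloneqq\int_0^sS.
\]
Then $H$ vanishes on $(-\infty,1]$, and $\max\{0,s-2\}\le H(s)\le\max\{0,s\}$. For arguments greater than one, define the clock $\tau$, its inverse $R$, and the speed $v$ by
\[
\tau(r)\coloneqq\exp\Big(\frac c2\sqrt{\ln r}\Big),\qquad R(s)\coloneqq\exp\Big(\frac{4\ln^2s}{c^2}\Big),\qquad v(r)\coloneqq\frac{1}{\tau'(r)}=\frac{4r\sqrt{\ln r}}{c\,\tau(r)}.
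\]
As $r\to\infty$, one has $v(r)\to\infty$, $v(r)/r\to0$, and $v'(r)\to0$. Given $r_0\ge2$, define the width $\delta$ by
\[
\tau_0\coloneqq\tau(4r_0),\qquad h(s)\coloneqq s^{-2}e^{-as},\qquad\delta(r)\coloneqq h\big(\tau_0+H(\tau(r)-\tau_0)\big).
\]
A small constant $\eta\in(0,1)$ is fixed in Lemma~\ref{lem:class}. After that, $r_0$ is taken so large that $\tau_0\ge3$ and, for all $r\ge r_0$,
\begin{equation}\label{eq:r0}
v(r)\le\eta^3r,\qquad|v'(r)|\le\eta^3,\qquad4(\lambda+\mu)\delta(r)\le\lambda,\qquad|\delta'(r)|\le1.
\end{equation}
With $\delta=\delta(r)$, the system is
\begin{equation}\label{eq:example}
\begin{aligned}
\dot r&=-\eta^3r+S\Big(\frac{r}{2r_0}\Big)B\Big(\frac pr\Big)\big(\eta^3r+v(r)\big),\\
\dot p&=-\mu p+S\Big(\frac r{r_0}\Big)\delta\Big[(\lambda+\mu)B\Big(\frac p{2r}\Big)H\Big(\frac p\delta\Big)+4\mu S\Big(\frac w\delta\Big)\Big],\\
\dot w&=-\mu w+4\mu S\Big(\frac r{r_0}\Big)\delta\,B\Big(\frac z\delta\Big),\\
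\dot z&=\alpha_0(u-z),\qquad\qquad y=(r,p).
\end{aligned}
\end{equation}
The nonlinear terms are defined to be zero for $r\le r_0$. Thus $f$ is $C^\infty$, $g$ is constant, and the system is linear and exponentially stable on the invariant set $\{r\le r_0\}$.

\begin{lemma}\label{lem:class}
For sufficiently small $\eta$, the system \eqref{eq:example} satisfies Assumptions~\ref{ass:jac} and~\ref{ass:lmi} with the given $\alpha$ and $\Lambda$.
\end{lemma}

\begin{proof}
For $\Phi\in\{S,B,H\}$, the functions $\Phi'(s)$ and $\Phi(s)-s\Phi'(s)$ are bounded. Since $|\delta'|\le1$, the map $(r,s)\mapsto\delta(r)\Phi(s/\delta(r))$ therefore has bounded first derivatives. The four cutoff factors $S(r/r_0)$, $S(r/2r_0)$, $B(p/r)$, and $B(p/2r)$ have gradients of size $O(1/r)$. On their supports, they multiply terms of size $O(\eta^3r)$ in the first equation and $O(r)$ in the others. The Jacobian thus has the form
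\[
A=\begin{bmatrix}O(\eta^3)&O(\eta^3)&0&0\\O(1)&A_{22}&O(1)&0\\O(1)&0&-\mu&O(1)\\0&0&0&-\alpha_0\end{bmatrix},\qquad A_{22}=O(1),
\]
with constants that are independent of $x$, $\eta$, and $r_0$. Since $0\le H'\le1$ and $B'(p/2r)H(p/\delta)\le0$, one also has $A_{22}\le\lambda$.

Let $\Delta\coloneqq\diag(1,\eta^2,\eta,1)$ and $L\coloneqq(\lambda+\mu)C^\T$. All off-diagonal entries of $\Delta A\Delta^{-1}$ and of $\Delta(A-LC)\Delta^{-1}$ are $O(\eta)$. Their diagonal entries are at most $\lambda+O(\eta)$ and $-\alpha_0+O(\eta)$, respectively. Since $\lambda<\Lambda$ and $\alpha_0>\alpha$, both inequalities in \eqref{eq:lmi} hold with $P_1=P_2=\Delta^2$ when $\eta$ is small.
\end{proof}

\subsection{Results for the four-state system}

Consider the region where $r\ge2r_0$ and $|p|\le r$. If $r\le4r_0$, then $\delta$ is locally constant. If $r\ge4r_0$, then $\frac d{dt}\tau(r)=1$. In either case, $-(a+1)\le\dot\delta/\delta\le0$. In this region, the scaled variables $\tilde p\coloneqq p/\delta$ and $\tilde w\coloneqq w/\delta$ satisfy
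\begin{equation}\label{eq:scaled}
\dot{\tilde w}=-\tilde\mu\tilde w+4\mu B(z/\delta),\qquad\dot{\tilde p}=-\tilde\mu\tilde p+(\lambda+\mu)H(\tilde p)+4\mu S(\tilde w),
\end{equation}
where $\tilde\mu\coloneqq\mu+\dot\delta/\delta\in[\mu/2,\mu]$. The next lemma bounds the time spent in the set
\[
\Omega\coloneqq\{x:\ r>2r_0,\ p<2r\}.
\]

\begin{lemma}\label{lem:exit}
Consider an undisturbed solution of \eqref{eq:example}. Let $X\coloneqq\max\{|x(0)|,4r_0\}$, $\tau_X\coloneqq\tau(X)$, and $\underline\delta(t)\coloneqq h(\tau_X+t)$. Suppose that, for some $T_1\ge0$,
\begin{equation}\label{eq:T1}
\max\{Xe^{-\mu t},|z(t)|\}\le\underline\delta(t)\qquad\text{for all }t\ge T_1.
\end{equation}
Then the first time $T\ge0$ at which $x\notin\Omega$ is finite, and $(r,p,w)\to0$. Moreover, with $\bar R\coloneqq R(\tau_X+T)$,
\begin{gather}
T\le T_1+1+\frac1\lambda\ln\frac{4\bar R}{\underline\delta(T_1+1)},\label{eq:exit}\\
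\int_0^\infty(r^2+p^2+w^2)\,dt\le T\bar R^2+M(\bar R^2+T).\label{eq:exitcost}
\end{gather}
\end{lemma}

\begin{proof}
On the closure of $\Omega$, the bound $H(s)\ge s-2$ and \eqref{eq:r0} give
\begin{equation}\label{eq:grow}
\dot p\ge\lambda p-2(\lambda+\mu)\delta\ge\lambda\big(p-\tfrac12\big)\qquad\text{whenever }p\ge1.
\end{equation}
Outside $\Omega$, $\dot r=-\eta^3r$. Hence $r$ decreases where $r=2r_0$, and $p-2r$ increases where $p=2r\ge4r_0$. A solution that has left $\Omega$ therefore never returns to it.

For $t<T$, one has $\dot r\le v(r)$. It follows that $\tau(r(t))\le\tau_X+t$ and $\delta(r(t))\ge\underline\delta(t)$. The nonlinear terms in the equations for $p$ and $w$ are nonnegative, so $p(t),w(t)\ge-Xe^{-\mu t}$.

Let $T_2$ be the first time $t\ge T_1$ at which $p\ge1$ or $x\notin\Omega$. On $[T_1,T_2)$, condition \eqref{eq:T1} gives $\tilde p,\tilde w\ge-1$ and $B(z/\delta)=1$. Also $|p|\le1\le r$, so \eqref{eq:scaled} applies. On this interval, $\dot{\tilde w}\ge\mu$ whenever $\tilde w\le3$, so $\tilde w\ge2$ from time $T_1+3/\mu$ onward. From then on, $\dot{\tilde p}\ge4\mu$ if $\tilde p\le0$, and
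\[
\dot{\tilde p}\ge\frac{\dot p}{\delta}\ge\lambda\tilde p-2(\lambda+\mu)+4\mu\ge\lambda\tilde p+\mu\qquad\text{if }\tilde p\ge0.
\]
Since $5/\mu\le1$, it follows that $\tilde p\ge1$ and $\dot p\ge\lambda p$ on $[T_1+1,T_2)$. Consequently,
\[
T_2\le T_1+1+\frac1\lambda\ln\frac1{\underline\delta(T_1+1)}.
\]
For $T_2\le t<T$, inequality \eqref{eq:grow} gives $\frac12e^{\lambda(t-T_2)}\le p(t)<2R(\tau_X+t)$. Since $R$ grows subexponentially, $T$ is finite and \eqref{eq:exit} holds.

On $[0,T)$, one has $0<r\le\bar R$ and $|w|\le Xe^{-\mu t}+4$. Once $p$ reaches $1$, it grows exponentially by \eqref{eq:grow} and stays below $2\bar R$ until time $T$. The integral of $p^2$ over that period is thus at most $M\bar R^2$. Before that period, $|p|\le Xe^{-\mu t}+1$. Since $X\le\bar R$, the contribution of $[0,T]$ obeys the bound in \eqref{eq:exitcost}.

At time $T$, $|(r,p,w)|\le M\bar R$. Afterward, $r$ decays exponentially, and $p$ and $w$ obey stable linear equations whose forcing terms are bounded by $M|r|$. All three tend to zero, and they contribute at most $M\bar R^2$ to the integral.
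\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\alpha,\Lambda>0$. In both cases, the system \eqref{eq:example} satisfies Assumptions~\ref{ass:jac} and~\ref{ass:lmi}, and the state feedback $u=-\tanh z$ makes the origin of the undisturbed system globally asymptotically stable. Furthermore, the following statements hold.
\begin{enumerate}
\item[(i)] In Case 1, $V^*$ satisfies \eqref{eq:G1} with the given $c>c^\star$ and some $K$. For every $\epsilon>0$, there is $r_1$ with the following property. For every controller and all $r(0)\ge r_1$ and $p(0),w(0)\in[-1,0]$, the undisturbed closed loop has a solution with $|x(t)|\to\infty$ for all $z(0)\in\R$ outside a set of Lebesgue measure at most $\epsilon$.
\item[(ii)] In Case 2, $V^*$ satisfies \eqref{eq:G2} with the given $\kappa>1/\Lambda$ and some $K$. For every $\nu>0$, there is a compact set of initial states from which every controller has a closed-loop solution with $|x(t)|\to\infty$, for $d_2=0$ and some constant $d_1$ with $|d_1|\le\nu$.
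\end{enumerate}
\end{theorem}

\begin{proof}
The two assumptions hold by Lemma~\ref{lem:class}.

\emph{Step 1: State feedback.} Under $u=-\tanh z$, the last equation is $\dot z=-\alpha_0(z+\tanh z)$. Hence $z(t)=O(e^{-3\alpha_0t/2})$. Since $a\le\alpha_0<\mu$, condition \eqref{eq:T1} holds for some $T_1$, and Lemma~\ref{lem:exit} gives $x\to0$. The linearization at the origin is Hurwitz, so the origin is globally asymptotically stable.

\emph{Step 2: The value function.} If $|x(0)|\le r_0$, then the input $u=0$ has cost at most $M|x(0)|^2$. Otherwise, apply $u=-\sgn z(0)$ until $z=0$, and $u=0$ afterward. The first phase lasts at most $\alpha_0^{-1}\ln(1+X)$, and $z$ and $u$ contribute at most $MX^2$ to the cost. Since $\underline\delta(t)\ge\underline\delta(0)e^{-\mu t/2}$, condition \eqref{eq:T1} holds with
\[
T_1=\frac2\mu\big(\ln X+a\tau_X+2\ln\tau_X\big)+\frac{\ln(1+X)}{\alpha_0}.
\]
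Lemma~\ref{lem:exit} now gives
\begin{gather}
V^*(x(0))\le T\bar R^2+M(\bar R^2+T),\label{eq:Vbound}\\
T\le T_1+1+\frac1\lambda\Big[a(\tau_X+T_1+1)+2\ln(\tau_X+T_1+1)+\frac4{c^2}\ln^2(\tau_X+T)+\ln4\Big].\label{eq:Tbound}
\end{gather}
By \eqref{eq:Tbound}, $T$ is bounded when $X$ is bounded. Thus $V^*(x)/|x|^2$ is bounded on bounded sets, and it remains to consider $X=|x(0)|\to\infty$. Note that $\ln X=4c^{-2}\ln^2\tau_X$.

In Case 1, $T_1=(2\alpha_0/\mu+o(1))\tau_X$, and \eqref{eq:Tbound} gives
\[
\tau_X+T\le\Big(1+\frac{\alpha_0}{\lambda}\Big)\Big(1+\frac{2\alpha_0}{\mu}\Big)\tau_X+o(\tau_X+T).
\]
By \eqref{eq:case1}, $\tau_X+T\le e^{c^2/16}\tau_X$ for large $X$. Therefore,
\[
\bar R\le R\big(e^{c^2/16}\tau_X\big)=e^{c^2/64}X\sqrt{\tau_X}.
\]
Substitution in \eqref{eq:Vbound} gives $V^*(x(0))\le MX^2\tau_X^2=MX^2\exp(c\sqrt{\ln X})$, which proves \eqref{eq:G1}.

In Case 2, $a=0$ and $T_1=(2/\mu+1/\alpha_0+o(1))\ln X$. Inequality \eqref{eq:Tbound} first gives $T=o(\tau_X)$, and then
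\[
T\le\Big(\frac1\lambda+\frac1{\alpha_0}+\frac2\mu+o(1)\Big)\ln X.
\]
It follows that $\ln(\bar R/X)=O(T\tau_X^{-1}\ln\tau_X)\to0$. By \eqref{eq:case2} and \eqref{eq:Vbound}, $V^*(x(0))\le\kappa X^2\ln X$ for large $X$, which proves \eqref{eq:G2}.

\emph{Step 3: Failure of output feedback.} Fix a controller, $r(0)\ge4r_0$, and $p(0),w(0)\in[-1,0]$. Let $\tau_1\coloneqq\tau(r(0))$, and define
\[
\bar r(t)\coloneqq R(\tau_1+t),\qquad\bar p(t)\coloneqq p(0)e^{-\mu t},\qquad\bar\delta(t)\coloneqq\delta(\bar r(t)).
\]
Let $\bar u$ be the response of the controller to the output $(\bar r,\bar p)$. Let $\zeta$ solve $\dot\zeta=\alpha_0(\bar u-\zeta)$ with $\zeta(0)=0$. For $z_0\in\R$, set
\[
\bar z(t)\coloneqq z_0e^{-at}+\zeta(t).
\]
In Case 1, $\bar z$ solves the undisturbed equation for $z$ with the input $\bar u$. In Case 2, it solves that equation with the constant disturbance $d_1=(0,0,0,\alpha_0z_0)$. Let $\bar w$ solve the equation for $w$ along $\bar r$ and $\bar z$, starting from $w(0)$. Since $w(0)\le0$, the first equation in \eqref{eq:scaled} gives
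\[
\frac{\bar w(t)}{\bar\delta(t)}\le G(z_0)\coloneqq4\mu\int_0^\infty B\Big(\frac{z_0e^{-as}+\zeta(s)}{\bar\delta(s)}\Big)ds.
\]
Neither $\zeta$ nor $\bar\delta$ depends on $z_0$. Moreover, $\int_\R B\le4$ and $\bar\delta(s)\le h(\tau_1-2+s)\le e^{-as}(\tau_1-2+s)^{-2}$. By Tonelli's theorem,
\[
\int_\R G(z_0)\,dz_0\le16\mu\int_0^\infty e^{as}\bar\delta(s)\,ds\le\frac{16\mu}{\tau_1-2}.
\]
Hence $G(z_0)\le1$ outside a set of measure at most $16\mu/(\tau_1-2)$.

Suppose that $G(z_0)\le1$. Then $S(\bar w/\bar\delta)=0$ and $H(\bar p/\bar\delta)=0$ for all time, so $\bar p$ solves the equation for $p$. Since $\bar r\ge4r_0$ and $|\bar p|\le\bar r$, the equation for $r$ reduces to $\dot r=v(r)$, which $\bar r$ solves. Thus $(\bar r,\bar p,\bar w,\bar z)$ is a trajectory with input $\bar u$ and output $(\bar r,\bar p)$. By the definition of $\bar u$, it is a closed-loop solution, and $\bar r(t)\to\infty$.

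For (i), select $r_1\ge4r_0$ such that $16\mu/(\tau(r_1)-2)\le\epsilon$. For (ii), select $r(0)$ such that $16\mu/(\tau_1-2)<2\nu/\alpha_0$. The segment $\{(r(0),0,0,z_0):|z_0|\le\nu/\alpha_0\}$ is then the required compact set.
\end{proof}

\begin{remark}
With $\epsilon=1$, statement (i) shows that no controller keeps all solutions from the segment $\{(r_1,0,0,z):|z|\le1\}$ bounded. Semiglobal stabilization is therefore impossible. On the other hand, $-\tanh z$ is the policy derived from the quadratic critic $\hat V(x)=|x|^2/\alpha_0$. The failure thus occurs although a quadratic critic is globally stabilizing under state feedback and the observer LMI is feasible.
\end{remark}

\begin{remark}
Since \eqref{eq:G2} implies \eqref{eq:G1} for every $c>0$, with a larger $K$, Theorem~\ref{thm:main} applies to the system of Case 2. That system can be globally stabilized by output feedback, but it cannot be robustly stabilized.
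\end{remark}

\section{Conclusion}\label{sec:conclusion}

For input-constrained systems with bounded Jacobians and an exponential observer, a growth bound on the value function is enough to guarantee a global output feedback design. Without disturbances, the critical growth is $|x|^2\exp\big(4\sqrt{\ln(1+\alpha/\Lambda)\ln|x|}\big)$. With bounded disturbances, it is $|x|^2\ln|x|/\Lambda$. With smaller constants, an observer and a policy designed independently can be joined by a reset rule. With larger constants, the class contains systems for which no controller exists.

The thresholds are worst-case statements over the class. Individual systems with faster growth may still be stabilizable, as Theorem~\ref{thm:poly} shows. The boundary cases $c=c^\star$ and $\kappa=1/\Lambda$ are not decided here. The examples are smooth but not analytic, and their second derivatives are unbounded, so the thresholds may change under stronger regularity assumptions. Finally, the cost bound on the policy is a hypothesis. Critic update laws that enforce it during learning, and extensions to uncertain models, are topics for further work.

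\end{document}
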